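# A short convergence proof for the subspace minimization conjugate gradient method

Claude

*Autonomous unpublished manuscript*

**Abstract** Dai and Kou (2016) proved that the subspace minimization conjugate gradient (SMCG) method of Yuan and Stoer, without line searches, converges Q-linearly in function value on strictly convex quadratics, provided that its parameter satisfies $g_k^{\mathrm T}Ag_k\leqslant\rho_k\leqslant M\|g_k\|^2$, where $A$ is the Hessian and $g_k$ is the gradient. We give a proof in which the key estimate takes one line. The model minimized by the method lies above the change in the objective, so it suffices to evaluate the model at one point. The proof needs neither the formula for the step nor a division into cases. It also improves the guaranteed decrease from $\|g_k\|^2/(2(\sqrt{\|A\|_2}+\sqrt M)^2)$ to $\|g_k\|^2/(2M)$. The same identity gives a short proof of their finite termination theorem for two-dimensional problems started with a Cauchy step.

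**Keywords** conjugate gradient method, subspace minimization, majorization, linear convergence, finite termination

**MSC(2010)** 65K05, 90C20, 90C30

## 1 Introduction

Consider the problem

$$\min\ f(x)=\tfrac12x^{\mathrm T}Ax+b^{\mathrm T}x,\qquad x\in\mathbb R^n,\tag{1.1}$$

where $A$ is symmetric and positive definite. We write $x^*$ for its solution, $\lambda$ for the smallest eigenvalue of $A$, and $\|\cdot\|$ for the Euclidean norm. For iterates $x_1,x_2,\dots$, put

$$g_k=\nabla f(x_k),\qquad s_{k-1}=x_k-x_{k-1},\qquad y_{k-1}=g_k-g_{k-1}=As_{k-1}.$$

The linear conjugate gradient method [6] minimizes $f$ over $x_k+\mathrm{Span}\{g_k,s_{k-1}\}$ at each iteration. Among the coefficients of this subproblem, only $g_k^{\mathrm T}Ag_k$ is not an inner product of the three vectors above. The SMCG method of Yuan and Stoer [11] replaces it by an estimate $\rho_k$.

Dai and Kou [5] proposed choices of $\rho_k$ based on the Barzilai-Borwein stepsizes [1] and proved two theorems on the method. The first is a finite termination result for $n=2$. The second, their main convergence result [5, Theorem 3.3], holds in every dimension. It states that if, for some constant $M$ and all $k\geqslant1$,

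$$\max\Big\{g_k^{\mathrm T}Ag_k,\ \frac{(g_k^{\mathrm T}y_{k-1})^2}{s_{k-1}^{\mathrm T}y_{k-1}}\Big\}\leqslant\rho_k\leqslant M\|g_k\|^2,\tag{1.2}$$

then

$$f(x_k)-f(x_{k+1})\geqslant\frac{\|g_k\|^2}{2(\sqrt{\|A\|_2}+\sqrt M)^2},\tag{1.3}$$

the method converges globally, and the function values converge Q-linearly. Their proof solves the subproblem explicitly and computes the predicted and actual reductions. It then splits the actual reduction into two terms, bounds one term in each of two cases, and tunes the threshold between the cases. Later work has treated general objectives with line searches (see, for example, [7–9]). We know of no other published proof of this theorem.

We show that all of these steps can be omitted. The SMCG model equals the change in $f$ plus a multiple of a square, and (1.2) makes this multiple nonnegative. Comparing the minimum of the model with its value at the step $-g_k/M$ then gives a bound stronger than (1.3).

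The principles involved are classical. Comparison with a gradient step is the Cauchy point argument of trust-region theory [4]. Minimization of a quadratic majorant over a subspace was studied by Chouzenoux, Idier and Moussaoui [2]. The closest analysis is that of Chouzenoux and Pesquet [3], who combine these two ideas in their Appendix A.3. Their rate theorem assumes uniformly bounded $n\times n$ curvature matrices and a search space containing the vector $x_k$, so it does not apply as stated here. The passage from a decrease estimate to a linear rate goes back to Polyak [10] and is also used in [5]. Our contribution is to observe that (1.2) makes the SMCG model a majorant, and that this fact alone replaces the calculations of [5]. No result from these works is used in our proofs.

Section 2 recalls the method, Section 3 proves both theorems, and Section 4 contains some closing remarks.

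## 2 A review of the SMCG method

Set $s_0=y_0=0$. The method stops if $g_k=0$. Otherwise, it chooses a number $\rho_k$, finds a minimizer $(\mu_k,\nu_k)\in\mathbb R^2$ of the model

$$q_k(\mu,\nu)=\mu\|g_k\|^2+\nu\,g_k^{\mathrm T}s_{k-1}+\tfrac12\big(\rho_k\mu^2+2\mu\nu\,g_k^{\mathrm T}y_{k-1}+\nu^2s_{k-1}^{\mathrm T}y_{k-1}\big),\tag{2.1}$$

and sets

$$x_{k+1}=x_k+d_k,\qquad d_k=\mu_kg_k+\nu_ks_{k-1}.\tag{2.2}$$

For $k=1$ and $\rho_1>0$, this is the gradient step $d_1=-(\|g_1\|^2/\rho_1)g_1$. The choice $\rho_1=g_1^{\mathrm T}Ag_1$ gives the Cauchy step, that is, steepest descent with an exact line search.

The Hessian of $q_k$ has determinant

$$\Delta_k=\rho_k\,s_{k-1}^{\mathrm T}y_{k-1}-(g_k^{\mathrm T}y_{k-1})^2.$$

For $k\geqslant2$, the step in [5] is defined under the condition $\Delta_k>0$. In that case $q_k$ is strictly convex and $(\mu_k,\nu_k)$ is its only stationary point. We shall not need its explicit formula.

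## 3 Analysis of the SMCG method

Since $f(x_k+d)-f(x_k)=g_k^{\mathrm T}d+\frac12d^{\mathrm T}Ad$ and $y_{k-1}=As_{k-1}$, the model (2.1) is exact except for the coefficient of $\mu^2$. In other words,

$$q_k(\mu,\nu)=f(x_k+\mu g_k+\nu s_{k-1})-f(x_k)+\tfrac12\big(\rho_k-g_k^{\mathrm T}Ag_k\big)\mu^2.\tag{3.1}$$

Each of the two theorems follows directly from this identity. We number them as in [5].

**Theorem 3.1.** *Apply the SMCG method to (1.1) with $n=2$. Suppose that the first step is the Cauchy step and that $\Delta_k>0$ at each later step. Then $g_j=0$ for some $j\leqslant4$.*

*Proof.* Suppose that $g_1,g_2,g_3\neq0$. As $As_1\ne0$, the set $\ell=\{x:\nabla f(x)^{\mathrm T}s_1=0\}$ is a line. It contains $x^*$, and it contains $x_2$ because the first line search is exact. It also contains $x_3$, because (3.1) gives $0=\partial_\nu q_2(\mu_2,\nu_2)=g_3^{\mathrm T}s_1$.

Now $s_2\neq0$, since $\Delta_3>0$. Hence $x^*=x_3+ts_2$ for some $t\in\mathbb R$. By (3.1), the point $(0,t)$ is stationary for $q_3$, since $\nabla f(x^*)=0$ and the derivative of $\mu^2$ vanishes at $0$. The stationary point is unique, so $x_4=x^*$. □

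**Remark 3.2.** The proof uses the first step only through $s_1\neq0$ and $g_2^{\mathrm T}s_1=0$. It therefore also gives the extension in [5, Remark 3.2]: for $n=2$, any nonzero step with an exact line search is followed by at most two SMCG steps with $\Delta_k>0$.

We now come to the main theorem.

**Theorem 3.3.** *Apply the SMCG method to (1.1). Suppose that there is a constant $M$ such that*

$$g_k^{\mathrm T}Ag_k\leqslant\rho_k\leqslant M\|g_k\|^2\tag{3.2}$$

*at every step $k\geqslant1$. Then each $q_k$ has a minimizer, and for any choice of minimizers,*

$$f(x_k)-f(x_{k+1})\geqslant\frac{\|g_k\|^2}{2M}\tag{3.3}$$

*and*

$$f(x_{k+1})-f(x^*)\leqslant\Big(1-\frac\lambda M\Big)\big(f(x_k)-f(x^*)\big).\tag{3.4}$$

*In particular, the method stops at $x^*$ or converges to $x^*$, and the function values converge Q-linearly.*

*Proof.* Note that $M\geqslant\lambda>0$ by (3.2). By (3.1) and (3.2), we have $q_k(\mu,\nu)\geqslant f(x_k+\mu g_k+\nu s_{k-1})-f(x_k)$ for all $\mu,\nu$. Thus $q_k$ is a quadratic function that is bounded below, so it has a minimizer, and

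$$f(x_{k+1})-f(x_k)\ \leqslant\ q_k(\mu_k,\nu_k)\ \leqslant\ q_k\Big(-\frac1M,0\Big)\ =\ -\frac{\|g_k\|^2}{M}+\frac{\rho_k}{2M^2}\ \leqslant\ -\frac{\|g_k\|^2}{2M}.\tag{3.5}$$

This is (3.3). Since $f(x_k)-f(x^*)=\frac12g_k^{\mathrm T}A^{-1}g_k\leqslant\|g_k\|^2/(2\lambda)$, (3.3) implies (3.4). Finally, if the method does not stop, then $\frac\lambda2\|x_k-x^*\|^2\leqslant f(x_k)-f(x^*)\to0$. □

Theorem 3.3 contains [5, Theorem 3.3], because (1.2) implies (3.2) and (3.3) implies (1.3). The two hypotheses are in fact equivalent when $s_{k-1}\neq0$, by the Cauchy-Schwarz inequality

$$(g_k^{\mathrm T}y_{k-1})^2=(g_k^{\mathrm T}As_{k-1})^2\leqslant(g_k^{\mathrm T}Ag_k)(s_{k-1}^{\mathrm T}y_{k-1}).$$

This inequality is strict when $g_k$ and $s_{k-1}$ are linearly independent. In that case (3.2) gives $\Delta_k>0$, and (2.2) is exactly the step of [5]. Our proof also covers the first iteration and collinear $g_k,s_{k-1}$ without separate treatment.

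**Remark 3.4.** For $M=\|A\|_2$, the decrease in (3.3) is four times that in (1.3). The constant $1/(2M)$ cannot be replaced by a larger function of $M$ alone. Indeed, if $A=MI$ and $\rho_1=M\|g_1\|^2$, then $x_2=x^*$ and (3.3) is an equality.

**Remark 3.5.** The chain (3.5) needs only $f(x_{k+1})\leqslant f(x_k+d_k)$. Hence Theorem 3.3 remains true with any line search that does at least as well as the unit step.

The comparison also gives the sufficient descent condition. The derivative of $t\mapsto q_k(t\mu_k,t\nu_k)$ vanishes at $t=1$, so that $g_k^{\mathrm T}d_k=2q_k(\mu_k,\nu_k)$. Under (3.2), it follows that

$$g_k^{\mathrm T}d_k\leqslant2q_k\Big(-\frac{\|g_k\|^2}{\rho_k},0\Big)=-\frac{\|g_k\|^4}{\rho_k}\leqslant-\frac{\|g_k\|^2}{M}.$$

Dai and Kou obtain these inequalities from the explicit step, in a calculation that follows their theorem [5, (3.30)–(3.33)]. They also compare the model with the objective in [5, (3.12)], in order to compute the actual reduction exactly. That relation is our (3.1), apart from a misprint: only the first entry of its matrix should be nonzero.

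## 4 Conclusions and discussions

For a quadratic objective, the SMCG model differs from the change in the objective only by the term $\frac12(\rho_k-g_k^{\mathrm T}Ag_k)\mu^2$. This term does not involve $\nu$, which gives termination in two dimensions after a Cauchy step. It is nonnegative under (3.2), which gives Q-linear convergence in every dimension with a better constant than in [5].

The lower bound on $\rho_k$ is essential to our convergence proof. As noted in [5], the BBCG3 choice $\rho_k=\frac32\|y_{k-1}\|^2\|g_k\|^2/(s_{k-1}^{\mathrm T}y_{k-1})$ need not satisfy it. The question raised there, whether BBCG3 converges on convex quadratics without line searches, is therefore not addressed by this paper.

## References

1. Barzilai J, Borwein J M. Two-point step size gradient methods. IMA J Numer Anal, 1988, 8: 141–148
2. Chouzenoux E, Idier J, Moussaoui S. A majorize-minimize strategy for subspace optimization applied to image restoration. IEEE Trans Image Process, 2011, 20: 1517–1528
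3. Chouzenoux E, Pesquet J-C. Convergence rate analysis of the majorize-minimize subspace algorithm – extended version. arXiv:1603.07301, 2016
4. Conn A R, Gould N I M, Toint Ph L. Trust-Region Methods. Philadelphia: SIAM, 2000
5. Dai Y H, Kou C X. A Barzilai-Borwein conjugate gradient method. Sci China Math, 2016, 59: 1511–1524
6. Hestenes M R, Stiefel E. Methods of conjugate gradients for solving linear systems. J Res Nat Bur Stand, 1952, 49: 409–436
7. Lapucci M, Liuzzi G, Lucidi S, et al. A globally convergent gradient method with momentum. arXiv:2403.17613, 2024
8. Liu H W, Liu Z X. An efficient Barzilai-Borwein conjugate gradient method for unconstrained optimization. J Optim Theory Appl, 2019, 180: 879–906
9. Liu Z X, Ni Y, Liu H W, et al. A new subspace minimization conjugate gradient method for unconstrained minimization. arXiv:2303.13345, 2023
10. Polyak B T. Gradient methods for the minimisation of functionals. USSR Comput Math Math Phys, 1963, 3: 864–878
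11. Yuan Y, Stoer J. A subspace study on conjugate gradient algorithms. Z Angew Math Mech, 1995, 75: 69–77
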